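# Fisher Trust Regions in LQR Policy Iteration: Two-Sided Bounds on the Distance to Instability

Claude

*Autonomous unpublished manuscript*

**Abstract—** Fisher-majorized policy iteration for the linear quadratic regulator (LQR) limits the Fisher information of each gain update and checks stability by separate means. This paper asks how much Fisher information an update needs in order to destabilize the loop. We consider discrete-time plants under static state feedback with positive definite process-noise covariance. Without measurement noise, the answer lies between $1/\tau$ and $(4+2\sqrt2)/\tau$, where $\tau$ is the squared $H_\infty$ norm of the whitened loop. The constant is independent of the plant and its dimension, and it cannot be lowered to $6.35$. It comes from a general result on state-feedback perturbations: the ratio of the real to the complex stability radius is below $2.62$ for a stable contraction, and at most ten times the peak transient for any stable matrix. With or without measurement noise, an update with Fisher information below $(1-\rho)/(n(1+\rho))$ preserves the stability of a loop of order $n$ and spectral radius $\rho$. No larger level depending only on $n$ and $\rho$ does so. Without measurement noise, $\tau$ also determines, up to constant factors, the Riemannian distance to instability and the largest Fisher budget for a fixed covariance distortion.

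## I. Introduction

Trust-region methods measure a policy update by the Kullback–Leibler (KL) divergence or Fisher information that it induces [2], [3]. Modares [1] applies this idea to domain-randomized LQR. A Fisher budget keeps the stationary covariance near its current value, while precomputed polyhedral certificates keep the gain stabilizing. That budget shrinks as the ratio of the stationary covariance to the noise covariance grows, and this ratio can be exponential in the dimension even when all poles are at zero. Other step-size guarantees for the LQR depend on the size of the cost or of a Lyapunov matrix [4], [5], or concern a particular update [6]. They do not determine how large a Fisher ball can be before it contains a destabilizing gain.

This paper determines that size within the factor $4+2\sqrt2<6.83$ when the process-noise covariance $W$ is positive definite and the state is measured exactly. Measurement noise with covariance at most $\nu W$ multiplies the factor by $1+\nu$. We also find the exact worst case for a given order and spectral radius. Three consequences follow. A Fisher ball of individually stabilizing gains has a common quadratic certificate once its level is divided by the same factor. The largest admissible covariance budget is determined up to a factor depending only on the allowed distortion and on $\nu$. Finally, a cost majorization of the type used in [1] holds without certifying the new gain, and with constants computed from the poles.

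The closest earlier work concerns stability radii. The complex radius is the reciprocal of an $H_\infty$ norm, and the real radius can exceed it by an arbitrary factor, although the unstructured spectral-norm radii agree for normal matrices [7]. A formula for the real radius is known in the spectral norm [8]. The Frobenius-norm radius, which is the relevant one here, has been studied through optimality conditions and local algorithms [9]. The main contribution is a dimension-free upper bound on the ratio of the two radii for arbitrary input matrices, which to our knowledge is new. The lower bounds use the classical small-gain argument. The pole bound uses the classical Poisson-kernel identity, which also appears in variance formulas for system identification [10]. It plays the role that Kemeny's constant plays for finite Markov chains in [3].

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. A matrix is Schur if its spectral radius is less than one. The conjugate transpose is $(\cdot)^*$, and $(t)_+:=\max\{t,0\}$. For $H\succeq0$, $H^{\dagger/2}$ is the square root of its pseudoinverse. All gains and system matrices are real.

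## II. Problem Formulation

### A. Closed-Loop Model and Fisher Form

Consider
$$
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=x_k+\upsilon_k,\qquad u_k=Ky_k, \tag{1}
$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $B\ne0$. The noises are independent white Gaussian sequences with covariances $W\succ0$ and $V\succeq0$. In [1], these two matrices are certified bounds on the true covariances. Throughout, $\nu\ge0$ is any number with $V\preceq\nu W$.

A gain is stabilizing if $A_K:=A+BK$ is Schur. Its stationary covariance solves
$$
X_K=A_KX_KA_K^\top+W+BKVK^\top B^\top. \tag{2}
$$
The Fisher form used in [1] for an update $K\mapsto K+D$ is
$$
\mathfrak I_K(D):=\operatorname{tr}\big(HD(X_K+V)D^\top\big),\qquad H:=B^\top W^{-1}B. \tag{3}
$$
For $V=0$, it is twice the KL divergence between the old and new transition laws, averaged over the old stationary law.

For $0<\phi<1$, we say that the update has distortion at most $\phi$ if
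$$
\frac{X_K}{1+\phi}\preceq X_{K+D}\preceq\frac{X_K}{1-\phi}. \tag{4}
$$
Let $\xi_K:=\|W^{-1/2}X_KW^{-1/2}\|$. By [1, Lemma 7], (4) holds if both gains are certified to be stabilizing and
$$
\mathfrak I_K(D)\le\Big(\sqrt{\xi_K-1+\phi}-\sqrt{\xi_K-1}\Big)^2. \tag{5}
$$

### B. Fisher Margin, Budget, and Distance

Fix a stabilizing gain $K$. Its *Fisher margin* is
$$
\mathfrak r_K:=\min\{\mathfrak I_K(D):\rho(A_{K+D})\ge1\}. \tag{6}
$$
Some $D$ is feasible because $\operatorname{tr}(BD)$ can be made arbitrarily large. The minimum is attained because (3) is a positive definite form in $BD$.

The *maximal budget* $\mathfrak b_K(\phi)$ is the supremum of the levels $\ell$ such that (4) holds for every stabilizing $K+D$ with $\mathfrak I_K(D)\le\ell$.

The *Fisher distance to instability* is
$$
\mathfrak d_K:=\inf\int_0^\infty\sqrt{\mathfrak I_{K(t)}\big(\dot K(t)\big)}\,dt,
$$
where the infimum is over $C^1$ curves of stabilizing gains that start at $K$ and converge to a nonstabilizing gain.

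**Problem 1:** Determine $\mathfrak r_K$, $\mathfrak b_K(\phi)$, and $\mathfrak d_K$ up to factors independent of $A$, $B$, $K$, $W$, $n$, and $m$. $\square$

The answers are expressed through one $H_\infty$ norm,
$$
\tau_K:=\max_{|z|=1}\big\|X_K^{-1/2}(zI-A_K)^{-1}BH^{\dagger/2}\big\|^2. \tag{7}
$$

## III. Real and Complex Radii under State Feedback

This section is independent of the noise model. Let $F\in\mathbb R^{n\times n}$ be Schur, let $N\in\mathbb R^{n\times m}$ be nonzero, and put $G(z):=(zI-F)^{-1}N$. Define
$$
r:=\min\{\|U\|_F:U\in\mathbb R^{m\times n},\ \rho(F+NU)\ge1\},
$$
$$
\gamma:=\max_{|z|=1}\|G(z)\|,\qquad M:=\sup_{k\ge0}\|F^k\|.
$$
The radius for complex $U$ is $1/\gamma$ [7], so $\gamma r$ is the ratio of the real radius to the complex radius.

**Motivating example:** For $\alpha,\beta>0$ with $\alpha\beta<1$, let
$$
F=\begin{bmatrix}0&-\beta\\ \alpha&0\end{bmatrix},\qquad N=\begin{bmatrix}1\\0\end{bmatrix},\qquad G(z)=\frac1{z^2+\alpha\beta}\begin{bmatrix}z\\ \alpha\end{bmatrix}.
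$$
Then $\gamma=\sqrt{1+\alpha^2}/(1-\alpha\beta)$. For $U=[\,d_1\ \ d_2\,]$, the characteristic polynomial of $F+NU$ is $z^2-d_1z+\alpha(\beta-d_2)$. It is Schur exactly on the triangle
$$
\alpha(\beta-d_2)<1,\qquad |d_1|<1+\alpha(\beta-d_2).
$$
The lines bounding this triangle have distances $(1-\alpha\beta)/\alpha$ and $(1+\alpha\beta)/\sqrt{1+\alpha^2}$ from the origin. Hence,
$$
\gamma r=\min\Big\{\sqrt{1+\alpha^{-2}},\ \frac{1+\alpha\beta}{1-\alpha\beta}\Big\}. \tag{8}
$$
This ratio is unbounded as $\alpha\to0$ and $\alpha\beta\to1$. In that limit, however, $M=\beta$ also diverges. We show that a large ratio always requires a large transient.

The steady-state response to a sinusoid traces an ellipse. The standard rank-one and rank-two perturbations bound the response at real points and the minor axis of this ellipse.

**Lemma 1:**

(a) $\|G(\lambda)\|\le1/r$ for every real $\lambda$ with $|\lambda|\ge1$.

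(b) Let $|z|=1$ and let $w\in\mathbb C^m$ be a unit vector. Suppose that $G(z)w=v_1+iv_2$, where $v_1,v_2$ are real and orthogonal and $\|v_1\|\ge\|v_2\|$. Then $\|v_2\|\le1/r$.

*Proof:* If $v=G(z)w\ne0$ and $Uv=w$, then $(F+NU)v=zv$.

For (a), take a real unit vector $w$ attaining $\|G(\lambda)\|$. The matrix $U=wv^\top/\|v\|^2$ gives $r\le1/\|v\|$.

For (b), assume $v_2\neq0$ and write $w=w_1+iw_2$. The real matrix
$$
U=\frac{w_1v_1^\top}{\|v_1\|^2}+\frac{w_2v_2^\top}{\|v_2\|^2}
$$
satisfies $Uv=w$, and $\|U\|_F^2=\|w_1\|^2/\|v_1\|^2+\|w_2\|^2/\|v_2\|^2\le1/\|v_2\|^2$. $\blacksquare$

The proof of the next theorem shows that these two bounds together also control the major axis.

**Theorem 1:** Let $c_\star:=4+2\sqrt2$. For every real Schur $F$ and real $N\ne0$:

(a) $1\le\gamma r\le10M$;

(b) if $\|F\|\le1$, then $\gamma r\le\sqrt{c_\star}<2.62$.

Conversely, for each $M\ge1$, some pair with $n=2$, $m=1$, and peak transient $M$ has $\gamma r\ge M+1$. Some pair of these dimensions with $\|F\|<1$ has $\gamma r>2.52$.

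*Proof:* See Appendix A. $\blacksquare$

**Remark 1:** Since $\|U\|\le\|U\|_F$, both upper bounds also hold for the real spectral-norm radius. The theorem concerns perturbations that can use the full state, and makes no claim for output feedback. Part (a) does not follow from (b) by a change of coordinates, because the required condition number can exceed $M$ by a factor that grows with $n$ [11].

## IV. The Fisher Margin

### A. Plant-Independent Bounds

The Fisher form measures an update in coordinates in which the closed loop is a contraction. Write $X:=X_K$ and set
$$
F:=X^{-1/2}A_KX^{1/2},\qquad N:=X^{-1/2}BH^{\dagger/2},\qquad U:=H^{1/2}DX^{1/2}. \tag{9}
$$

**Lemma 2:** With (9), one has $\gamma^2=\tau_K$ and $X^{-1/2}A_{K+D}X^{1/2}=F+NU$. Moreover,
$$
NN^\top\preceq X^{-1/2}WX^{-1/2}\preceq I-FF^\top, \tag{10}
$$
$$
\|U\|_F^2\le\mathfrak I_K(D)\le(1+\nu)\|U\|_F^2,\qquad r^2\le\mathfrak r_K\le(1+\nu)r^2. \tag{11}
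$$

*Proof:* Since $\ker H=\ker B$, we have $BH^{\dagger/2}H^{1/2}=B$. The first two identities follow by substitution.

The matrix $W^{-1/2}BH^\dagger B^\top W^{-1/2}$ is an orthogonal projector. This gives the first inequality in (10), and (2) gives the second.

The bounds on $\mathfrak I_K(D)$ follow from $X\preceq X+V\preceq(1+\nu)X$, and they imply $r^2\le\mathfrak r_K$. If $U_0$ attains $r$, take $D=H^{\dagger/2}U_0X^{-1/2}$. Then $NU=NU_0$ and $\|U\|_F\le r$, which gives the last inequality. $\blacksquare$

**Theorem 2:** For $W\succ0$, $0\preceq V\preceq\nu W$, and every stabilizing $K$,
$$
\frac1{\tau_K}\le\mathfrak r_K\le\frac{(4+2\sqrt2)(1+\nu)}{\tau_K}. \tag{12}
$$
There is a loop with two states, one input, and $V=0$ for which $\tau_K\mathfrak r_K>6.35$.

*Proof:* By (10), $\|F\|\le1$. Theorem 1 and (11) give (12).

For the last claim, take the pair in Theorem 1 with $\|F\|<1$ and $\gamma r>2.52$. Set $A=F$, $B=N$, $K=0$, $V=0$, and $W=I-FF^\top\succ0$. Then $X_K=I$, so (9) only rescales $N$, which leaves $\gamma r$ unchanged. Thus, $\tau_K\mathfrak r_K=(\gamma r)^2>6.35$. $\blacksquare$

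### B. A Bound from the Poles

In the Euclidean norm, a matrix can be arbitrarily close to instability while all its eigenvalues are zero. The next result excludes this for the Fisher form. For the eigenvalues $\lambda_1,\ldots,\lambda_n$ of $A_K$, counted with multiplicity, define
$$
\Pi_K:=\max_{|z|=1}\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|z-\lambda_j|^2}.
$$

**Theorem 3:** Let $W\succ0$ and $V\succeq0$.

(a) Every stabilizing $K$ satisfies
$$
\tau_K\le\Pi_K\le n\,\frac{1+\rho(A_K)}{1-\rho(A_K)},\qquad \tau_K\le\big(\sqrt{\xi_K}+\sqrt{\xi_K-1}\big)^2. \tag{13}
$$

(b) Among loops with a prescribed real Schur characteristic polynomial, the supremum of $\tau_K$ is $\Pi_K$.

(c) Among loops of order $n$ with $\rho(A_K)\le\bar\rho<1$,
$$
\inf\mathfrak r_K=\frac{1-\bar\rho}{n(1+\bar\rho)}.
$$

The extreme values in (b) and (c) are approached with one input and $V=0$.

*Proof:* See Appendix B. $\blacksquare$

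**Remark 2:** By the last bound in (13), condition (5) with $\phi<1$ implies $\tau_K\mathfrak I_K(D)<1$. Hence, the Fisher condition in [1, Lemma 7] already implies that the new gain is stabilizing.

### C. Common Certificates

An interval of Schur matrices need not have a common Lyapunov function, which is the reason for the cell-dependent certificates in [1]. For Fisher balls, a common certificate loses only a bounded factor in the level.

We use the bounded real lemma [12] in the following form. If $F$ is Schur, $\ell>0$, and $\gamma^2\ell<1$, then some $P\succ0$ satisfies
$$
(Fx+Nu)^\top P(Fx+Nu)-x^\top Px<\|u\|^2/\ell-\|x\|^2 \tag{14}
$$
for all $(x,u)\ne0$. In particular, $x^\top Px$ is a common Lyapunov function for all $F+NU$ with $\|U\|^2\le\ell$.

**Corollary 1:** Let $\ell>0$, and suppose that every gain $K+D$ with $\mathfrak I_K(D)\le\ell$ is stabilizing. Then the matrices $A_{K+D}$ with $\mathfrak I_K(D)\le\ell/(c_\star(1+\nu))$ have a common quadratic Lyapunov function. They are therefore stable under arbitrary switching.

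*Proof:* The minimum in (6) is attained, so $\mathfrak r_K>\ell$. By (12), $\tau_K\ell/(c_\star(1+\nu))<1$. Apply (11) and (14). $\blacksquare$

The same conclusion holds for model sets obtained from a trajectory of a fixed closed loop and an energy bound on the noise, as in [13]. Given states $x_0,\ldots,x_T$, define
$$
\Sigma:=\sum_{k<T}x_kx_k^\top,\qquad S(\Phi):=\sum_{k<T}(x_{k+1}-\Phi x_k)(x_{k+1}-\Phi x_k)^\top.
$$
Assume $\Sigma\succ0$, and let $\hat\Phi$ be the least-squares estimate. For $\Theta\succ0$, put
$$
\mathcal M(\Theta):=\{\Phi:S(\Phi)\preceq S(\hat\Phi)+\Theta\}.
$$

**Corollary 2:** Suppose that $x_Tx_T^\top\preceq S(\hat\Phi)$. If every matrix in $\mathcal M(\Theta)$ is Schur, then $\mathcal M(\Theta/c_\star)$ has a common quadratic Lyapunov function.

*Proof:* The normal equations give $S(\hat\Phi+E)=S(\hat\Phi)+E\Sigma E^\top$. Taking $E=-\hat\Phi$ yields
$$
\hat\Phi\Sigma\hat\Phi^\top=\Sigma-x_0x_0^\top+x_Tx_T^\top-S(\hat\Phi)\preceq\Sigma.
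$$
Thus, $F:=\Sigma^{-1/2}\hat\Phi\Sigma^{1/2}$ is a Schur contraction. With $N:=\Sigma^{-1/2}\Theta^{1/2}$, the same similarity maps $\mathcal M(t\Theta)$ onto $\{F+NU:\|U\|^2\le t\}$. The hypothesis gives $r>1$, so $\gamma^2<c_\star$ by Theorem 1(b). Apply (14) with $\ell=1/c_\star$. $\blacksquare$

## V. Covariance Budgets and Certified Steps

### A. A Single Update

The quantity that determines the margin also controls the covariance.

**Theorem 4:** Let $W\succ0$ and $0\preceq V\preceq\nu W$, and let $K$ be stabilizing.

(a) If $\theta:=\sqrt{\tau_K\mathfrak I_K(D)}<1$, then $K+D$ is stabilizing and, with $\delta:=\theta/(1-\theta)$,
$$
(1-\delta)_+^2\,X_K\preceq X_{K+D}\preceq(1+\delta)^2X_K. \tag{15}
$$

(b) For $0<\phi<1$,
$$
\frac{\phi^2}{25\,\tau_K}\le\mathfrak b_K(\phi)\le\mathfrak r_K\le\frac{c_\star(1+\nu)}{\tau_K}. \tag{16}
$$

*Proof:* See Appendix C. $\blacksquare$

For fixed $\phi$ and $\nu$, the budget $\phi^2/(25\tau_K)$ is thus within a constant factor of the best possible budget for every plant. The level (5) can be larger when $\xi_K$ is small, and the larger of the two may always be used. Section VI shows that (5) can be smaller by an exponential factor.

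### B. Accumulated Updates

Policy iteration recomputes the Fisher form after each step. The next theorem accounts for this change of metric.

**Theorem 5:** Let $W\succ0$ and $V\succeq0$, and let $K$ be stabilizing.

(a) If $\tau_K\mathfrak I_K(D)<1/4$, then
$$
\tau_{K+D}^{-1/2}\ge\tau_K^{-1/2}-2\sqrt{\mathfrak I_K(D)}. \tag{17}
$$

(b) One has $\mathfrak d_K^2\ge1/(4\tau_K)$. If $V=0$, then also $\mathfrak d_K^2\le8\mathfrak r_K\le8c_\star/\tau_K$.

*Proof:* See Appendix D. $\blacksquare$

By induction on (17), iterates $K_{t+1}=K_t+D_t$ remain stabilizing as long as
$$
\sum_t\sqrt{\mathfrak I_{K_t}(D_t)}<\tfrac12\tau_{K_0}^{-1/2},
$$
whatever the directions of the updates.

### C. Domain-Randomized Policy Improvement

For $Q\succeq0$ and $R\succ0$, the LQR cost is $J(K):=\operatorname{tr}((Q+K^\top RK)(X_K+V))$. Let $P_K$ solve $P_K=A_K^\top P_KA_K+Q+K^\top RK$. Following [1], set
$$
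\mathcal R_K:=R+B^\top P_KB,\qquad \mathcal E_K:=\mathcal R_KK+B^\top P_KA,
$$
$$
a_K(D):=\operatorname{tr}(D^\top\mathcal R_KDX_K),\qquad \psi_K:=\operatorname{tr}(\mathcal E_K^\top\mathcal R_K^{-1}\mathcal E_KX_K).
$$
The frozen-covariance Sylvester model is
$$
\mathfrak q_K(D):=\langle\nabla J(K),D\rangle+\operatorname{tr}\big(D^\top\mathcal R_KD(X_K+V)\big).
$$
For stabilizing $K$ and $K+D$, its error is [1, Lemma 9 and Appendix I]
$$
J(K+D)-J(K)-\mathfrak q_K(D)=\operatorname{tr}\big[(D^\top\mathcal R_KD+2D^\top\mathcal E_K)(X_{K+D}-X_K)\big]. \tag{18}
$$
Now let the plant (1) depend on a parameter $\eta\in\mathcal P$, and attach the argument $\eta$ to these quantities.

**Corollary 3:** Suppose that $\rho(A_K(\eta))\le\bar\rho(\eta)<1$ on $\mathcal P$, and put $\bar\tau(\eta):=n(1+\bar\rho(\eta))/(1-\bar\rho(\eta))$. If $\bar\tau(\eta)\mathfrak I_K(\eta;D)\le1/16$ on $\mathcal P$, then $K+D$ stabilizes every realization and
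$$
\big|J(K+D,\eta)-J(K,\eta)-\mathfrak q_K(\eta;D)\big|\le2a_K(\eta;D)+16\,\bar\tau(\eta)\,\psi_K(\eta)\,\mathfrak I_K(\eta;D). \tag{19}
$$

*Proof:* Fix $\eta$ and suppress the arguments. By (13), $\theta^2\le\bar\tau\mathfrak I\le1/16$. Theorem 4 gives stability and shows that $Z:=X_K^{-1/2}(X_{K+D}-X_K)X_K^{-1/2}$ satisfies
$$
\|Z\|\le(1-\theta)^{-2}-1\le4\theta\le1.
$$
Put $D_1:=\mathcal R_K^{1/2}DX_K^{1/2}$ and $E_1:=\mathcal R_K^{-1/2}\mathcal E_KX_K^{1/2}$, so that $\|D_1\|_F^2=a$ and $\|E_1\|_F^2=\psi$. The right-hand side of (18) equals $\operatorname{tr}(D_1ZD_1^\top)+2\operatorname{tr}(E_1ZD_1^\top)$. As in [1], the Cauchy–Schwarz inequality bounds its modulus by
$$
\|Z\|\big(a+2\sqrt{a\psi}\big)\le a+8\theta\sqrt{a\psi}\le2a+16\theta^2\psi.\qquad\blacksquare
$$

The right-hand side of (19) is quadratic in $D$, so averaging over a batch gives a quadratic upper model of the sample-average cost. The cell contraction factors of [1] are valid choices of $\bar\rho$. Checking the hypothesis over a continuum still requires a bound on $X_K(\eta)$ at the current gain. The new gain need not lie in a precomputed controller polytope.

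## VI. A Worked Example

Consider the chain
$$
x_j^+=2x_{j+1}+\omega_j\quad(j<n),\qquad x_n^+=u+\omega_n,
$$
with $n\ge2$, $W=I$, $V=0$, and $K=0$. All poles are zero. The covariance is diagonal, with entries $(4^j-1)/3$ for $j=n,\ldots,1$, so $\xi_K=(4^n-1)/3$. The norm in (7) is constant on the unit circle, and
$$
\tau_K=\sum_{j=1}^n\frac{3\cdot4^{j-1}}{4^j-1}\in[3n/4,\,n].
$$
Since the maximum is attained at $z=1$, Lemma 1(a) and (12) give $\mathfrak r_K=1/\tau_K$. Table I evaluates these formulas.

**Table I.** Fisher levels for the chain.

| $n$ | Limit of (5) as $\phi\uparrow1$ | Pole bound $1/n$ | Exact margin $\mathfrak r_K$ |
|---|---|---|---|
| 5 | $7.3\times10^{-4}$ | $0.200$ | $0.246$ |
| 10 | $7.2\times10^{-7}$ | $0.100$ | $0.128$ |
| 20 | $6.8\times10^{-13}$ | $0.050$ | $0.065$ |

For distortion $\phi$, the level (5) is at most $\phi^2/(4(\xi_K-1))\le\phi^24^{-n}$. Theorem 4 certifies the same distortion at the level $\phi^2/(25n)$.

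## VII. Conclusion

For positive definite process noise and exact state measurements, one whitened $H_\infty$ norm determines, up to constants, the Fisher margin, the maximal budget at a fixed distortion, and the Fisher distance to instability. The reason is that whitening makes the loop a contraction, and the real and complex state-feedback radii of a stable contraction differ by a factor below $2.62$. The best constant in (12) for $V=0$ is not determined here; it lies between $6.35$ and $4+2\sqrt2$. The upper bound on $\mathfrak d_K$ has been proved only for $V=0$.

## Appendix A: Proof of Theorem 1

*Lower bound.* If $(F+NU)x=zx$ with $x\neq0$ and $|z|\ge1$, then $x=G(z)Ux$. The maximum principle gives $\|G(z)\|\le\gamma$, so $\gamma\|U\|_F\ge1$.

*Reduction for the upper bounds.* Put $\epsilon:=1/r$. Lemma 1(a) covers $z=\pm1$. By conjugate symmetry, it remains to bound $v:=G(z)w$ for $z=e^{i\vartheta}$, $0<\vartheta<\pi$, and unit vectors $w$.

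Multiply $w$ by a unimodular scalar so that $v^\top v$ is real and nonnegative. Then $v=v_1+iv_2$ with $v_1^\top v_2=0$ and $\|v_1\|\ge\|v_2\|$. By Lemma 1(b),
$$
Fv+Nw=zv,\qquad \|v_2\|\le\epsilon. \tag{20}
$$

*Part (b).* Define
$$
c:=\cos\tfrac\vartheta2>0,\qquad s:=\sin\tfrac\vartheta2>0,\qquad p:=\frac{v_1+v_2}{\sqrt2},\qquad q:=\frac{v_1-v_2}{\sqrt2}.
$$
Then $e^{-i\pi/4}v=p-iq$. Multiply the equation in (20) by $\zeta:=e^{-i(\pi/4+\vartheta/2)}$ and take real parts. With $u:=\operatorname{Re}(\zeta w)$, this gives
$$
F(cp-sq)+Nu=cp+sq,\qquad \|u\|\le1. \tag{21}
$$
The real vectors $g_\pm:=G(\pm1)u$ satisfy
$$
Fg_++Nu=g_+,\qquad Fg_-+Nu=-g_-,
$$
and $\|g_\pm\|\le\epsilon$ by Lemma 1(a). Subtract $c^2$ times the first equation and $s^2$ times the second from (21). The input cancels, leaving
$$
F(cp'-sq')=cp'+sq',\qquad p':=p-cg_+,\quad q':=q+sg_-.
$$
Since $\|F\|\le1$ and $cs>0$, it follows that $p'^\top q'\le0$. Equivalently, $\|p'+q'\|\le\|p'-q'\|$, that is,
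$$
\big\|\sqrt2v_1-(cg_+-sg_-)\big\|\le\big\|\sqrt2v_2-(cg_++sg_-)\big\|.
$$
The triangle inequality and the parallelogram law yield
$$
\sqrt2\big(\|v_1\|-\|v_2\|\big)\le\|cg_+-sg_-\|+\|cg_++sg_-\|\le2\sqrt{c^2\|g_+\|^2+s^2\|g_-\|^2}\le2\epsilon.
$$
Thus, $\|v_1\|\le(1+\sqrt2)\epsilon$, and
$$
\|v\|^2\le\big((1+\sqrt2)^2+1\big)\epsilon^2=c_\star\epsilon^2.
$$

*Part (a).* Let $\lambda:=1+\sin\vartheta$ if $\cos\vartheta\ge0$, and $\lambda:=-1-\sin\vartheta$ otherwise. Since $0\le1-|\cos\vartheta|\le\sin\vartheta$,
$$
|\lambda-z|^2=(1+\sin\vartheta-|\cos\vartheta|)^2+\sin^2\vartheta\le5\sin^2\vartheta.
$$
The matrix $L:=(\lambda I-F)^{-1}$ is real, and its Neumann series gives $\|L\|\le M/\sin\vartheta$. By (20), $v=G(\lambda)w+(\lambda-z)Lv$. Hence,
$$
\frac{v_1}{\lambda-z}=Lv+\frac{G(\lambda)w-iv_2}{\lambda-z}.
$$
Taking imaginary parts removes $Lv_1$. Lemma 1(a) and (20) then give
$$
\frac{\sin\vartheta}{|\lambda-z|^2}\,\|v_1\|\le\frac{M\epsilon}{\sin\vartheta}+\frac{2\epsilon}{|\lambda-z|}.
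$$
Therefore, $\|v_1\|\le(5M+2\sqrt5)\epsilon$. As $M\ge1$,
$$
\|v\|^2\le\big((5+2\sqrt5)^2+1\big)M^2\epsilon^2<100M^2\epsilon^2.
$$

*Converse statements.* In the motivating example, $F^2=-\alpha\beta I$, so the peak transient is $\max\{1,\alpha,\beta\}$. For $\beta=M$ and $\alpha=1/(M+1)$, (8) gives
$$
\gamma r=\min\Big\{\sqrt{1+(M+1)^2},\ 2M+1\Big\}\ge M+1.
$$
For $\alpha=0.432$ and $\beta=1$, both terms in (8) exceed $2.521$. Thus, $\gamma r>2.52$ for $\beta<1$ sufficiently close to one. $\blacksquare$

## Appendix B: Proof of Theorem 3

Use the coordinates (9). For $|z|=1$, put $C:=I-\bar zF$. Then $I-FF^\top=C+C^*-CC^*$, so (10) gives
$$
G(z)G(z)^*\preceq C^{-1}(I-FF^\top)(C^*)^{-1}=C^{-1}+(C^*)^{-1}-I. \tag{22}
$$
The trace of the right-hand side is
$$
\sum_{j=1}^n\Big(2\operatorname{Re}\frac1{1-\bar z\lambda_j}-1\Big)=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|z-\lambda_j|^2}. \tag{23}
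$$
This proves $\tau_K\le\Pi_K$. Each summand is at most $(1+|\lambda_j|)/(1-|\lambda_j|)$, which gives the bound on $\Pi_K$.

By (10), $\|F\|\le f:=\sqrt{1-1/\xi_K}$. Hence, (22) also gives
$$
\tau_K\le\frac2{1-f}-1=\frac{(1+f)^2}{1-f^2}=\big(\sqrt{\xi_K}+\sqrt{\xi_K-1}\big)^2.
$$
This completes part (a).

For (b), take a controllable companion pair $(A,b)$ with the prescribed polynomial and $\|b\|=1$. Set $B=b$, $K=0$, $V=0$, and $W=bb^\top+\varepsilon I$. As $\varepsilon\downarrow0$, $H=1/(1+\varepsilon)$ tends to one, and $X_K$ tends to the positive definite controllability Gramian. The pair (9) therefore converges to a pair $(F_0,N_0)$ with $F_0$ Schur and
$$
F_0F_0^\top+N_0N_0^\top=I.
$$
For this pair, (22) is an equality between matrices of rank one. Hence, $\|G(z)\|^2$ converges to (23) uniformly on the unit circle, and $\tau_K\to\Pi_K$.

The lower bound in (c) follows from (12) and (13). For the upper bound, use the preceding construction with the polynomial $(z-\bar\rho)^n$. Lemmas 1 and 2 give
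$$
\mathfrak r_K=r^2\le\|G(1)\|^{-2}\longrightarrow\frac{1-\bar\rho}{n(1+\bar\rho)}.\qquad\blacksquare
$$

## Appendix C: Proof of Theorem 4

*Part (a).* Stability follows from (12). Let $x_k$ and $x_k'$ be the stationary trajectories under $K$ and $K+D$, driven by the same noises. In the coordinates (9), the difference $e_k:=X^{-1/2}(x_k'-x_k)$ satisfies
$$
e_{k+1}=Fe_k+Nh_k,\qquad h_k:=H^{1/2}D(x_k+\upsilon_k)+Ue_k.
$$
For a stationary process, write $\|h\|_{\rm rms}^2:=\mathbb E\|h_k\|^2$. The spectral representation gives $\|e\|_{\rm rms}\le\sqrt{\tau_K}\,\|h\|_{\rm rms}$.

Since $x_k$ and $\upsilon_k$ are independent, the first term of $h_k$ has mean square $\mathfrak I_K(D)$. Also, $\|U\|^2\le\mathfrak I_K(D)$ by (11). Consequently,
$$
\|e\|_{\rm rms}\le\theta\big(1+\|e\|_{\rm rms}\big),
$$
so $\|e\|_{\rm rms}\le\delta$. For every real unit vector $p$, the variable $p^\top X^{-1/2}x_k$ has standard deviation one. The standard deviation of $p^\top X^{-1/2}x_k'$ thus lies between $(1-\delta)_+$ and $1+\delta$. This is (15).

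*Part (b).* If $\theta\le\phi/5$, then $\delta\le\phi/4$. For $0<\phi<1$,
$$
(1-\phi/4)^2\ge1-\frac\phi2\ge\frac1{1+\phi},\qquad (1+\phi/4)^2\le1+\phi\le\frac1{1-\phi}.
$$
Hence, (15) implies (4), which proves the first inequality in (16).

For the second inequality, note that a limit of stabilizing gains with bounded covariances is stabilizing. Indeed, a subsequence of the covariances converges to a positive definite solution of (2) at the limit gain, and $W\succ0$.

Let $D_\star$ attain (6). The gains $K+tD_\star$, $0\le t<1$, have Fisher information below $\mathfrak r_K$ and are stabilizing. Their limit is not stabilizing, so their covariances are unbounded. Thus, (4) fails for one of them, and $\mathfrak b_K(\phi)\le\mathfrak r_K$. The last inequality in (16) is (12). $\blacksquare$

## Appendix D: Proof of Theorem 5

*Part (a).* Here $\theta<1/2$, so $\delta<1$. In the coordinates (9),
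$$
X^{-1/2}(zI-A_{K+D})^{-1}BH^{\dagger/2}=(I-G(z)U)^{-1}G(z).
$$
On the unit circle, this matrix has norm at most $\sqrt{\tau_K}/(1-\theta)$. By (15), $\|X_{K+D}^{-1/2}X^{1/2}\|\le1/(1-\delta)$. Therefore,
$$
\sqrt{\tau_{K+D}}\le\frac{\sqrt{\tau_K}}{(1-\delta)(1-\theta)}=\frac{\sqrt{\tau_K}}{1-2\theta},
$$
which is (17).

*Lower bound in (b).* Let $\ell(t)$ be the Fisher length up to time $t$ of a $C^1$ curve of stabilizing gains starting at $K$. By (17), the continuous function $\tau_{K(t)}^{-1/2}+2\ell(t)$ has a nonnegative lower right Dini derivative. It is therefore nondecreasing.

If the total length is below $\frac12\tau_K^{-1/2}$, it follows that $\tau_{K(t)}\le\hat\tau$ for some finite $\hat\tau$. By (15), the upper right Dini derivative of $\log\operatorname{tr}X_{K(t)}$ is at most $2\sqrt{\hat\tau}\,\dot\ell(t)$. The covariances are thus bounded. By the observation in Appendix C, the curve cannot converge to a nonstabilizing gain.

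*Upper bound in (b).* Let $V=0$, let $D_\star$ attain (6), and let $U$ be its image under (9). Then $\|U\|_F^2=\mathfrak r_K$. By minimality, $F_\star:=F+NU$ has spectral radius one. Choose $v\ne0$ with $F_\star v=zv$ and $|z|=1$, and put $\Lambda:=\operatorname{Re}(vv^*)$. Then $\Lambda\succeq0$ has rank at most two, and $F_\star\Lambda F_\star^\top=\Lambda$.

We follow a ray in the standard convex covariance parametrization of state feedback [14]. For $t\ge0$, define
$$
Y_t:=I+t\Lambda,\qquad U_t:=U(I-Y_t^{-1}),\qquad F_t:=F+NU_t.
$$
These matrices correspond to the gains $K(t):=K+D_\star X^{1/2}(I-Y_t^{-1})X^{-1/2}$. Since $F_tY_t=F+tF_\star\Lambda$,
$$
\begin{bmatrix}Y_t&Y_tF_t^\top\\F_tY_t&FF^\top+t\Lambda\end{bmatrix}
=\begin{bmatrix}I\\F\end{bmatrix}\begin{bmatrix}I\\F\end{bmatrix}^\top
+t\begin{bmatrix}I\\F_\star\end{bmatrix}\Lambda\begin{bmatrix}I\\F_\star\end{bmatrix}^\top\succeq0.
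$$
Taking the Schur complement and using $I-FF^\top=X^{-1/2}WX^{-1/2}$ gives
$$
F_tY_tF_t^\top+X^{-1/2}WX^{-1/2}\preceq Y_t.
$$
Hence, $K(t)$ is stabilizing and $X^{-1/2}X_{K(t)}X^{-1/2}\preceq Y_t$.

As $t\to\infty$, $I-Y_t^{-1}$ tends to the orthogonal projector onto the range of $\Lambda$. This projector fixes $v$, so the limiting closed loop has the eigenvalue $z$ and is not Schur.

Finally, write $\Lambda=\sum_j\sigma_jp_jp_j^\top$, with at most two orthonormal vectors $p_j$ and with $\sigma_j>0$. Since $\dot U_t=U\Lambda Y_t^{-2}$,
$$
\mathfrak I_{K(t)}\big(\dot K(t)\big)\le\operatorname{tr}(\dot U_tY_t\dot U_t^\top)=\sum_j\frac{\sigma_j^2\|Up_j\|^2}{(1+t\sigma_j)^3}.
$$
The length of the curve is therefore at most
$$
\sum_j\|Up_j\|\int_0^\infty\frac{\sigma_j\,dt}{(1+t\sigma_j)^{3/2}}=2\sum_j\|Up_j\|\le2\sqrt2\,\|U\|_F=\sqrt{8\mathfrak r_K}.
$$
The remaining inequality is (12) with $\nu=0$. $\blacksquare$
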